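# The Approximate Carathéodory Number Determines the Cost of Learnable Aggregation for Every Heterogeneity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-agent reinforcement learning (MARL) can save communication by letting the server learn which agents upload and how their updates are weighted. The convergence theorem of Zhang et al. for this scheme has a non-vanishing error term and does not quantify the saving. We remove that term and determine the saving for every pattern of heterogeneity. Let $s$ be the fewest agents whose updates have a convex combination within mean squared error $\epsilon$ of the global gradient. With the update rule unchanged, $O(sL\Delta/\epsilon)$ uploads give squared gradient norm $O(\epsilon)$ in the optimal number of rounds. The server learns the weights from a sketch of $O(s\log(en/s))$ numbers per agent. For each individual pattern we prove a matching lower bound, even against weights chosen with full knowledge of the objectives and of all future samples. The cost is not determined by gradient dissimilarity or covariance: two patterns with the same covariance can differ in cost by a factor of order $n$.

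**Keywords:** Multi-agent reinforcement learning · Federated learning · Client selection · Lower bounds.

## 1 Introduction

Federated reinforcement learning trains a shared policy from the local updates of many agents. These updates are expensive to upload, and they are non-*i.i.d.* because the agents face different environments. Zhang et al. [24] address both problems with learnable aggregation (FMRL-LA). Every agent first sends a short report. The server turns the reports into nonnegative weights, and only agents with positive weight upload their gradients.

Their main result, Theorem 2 of [24], bounds the average squared gradient norm of this scheme. Under the step-size restriction used in its proof, its terms $4(D+E)$ are at least $4\kappa^2/(1+4\beta^2)$, where $\beta,\kappa$ measure gradient dissimilarity. They grow without bound as the learning rate decreases. The proof also treats the weights as independent of the current samples, although the reports depend on those samples.

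Stronger guarantees are known for client sampling [14, 23, 7, 12] and for variance reduction [11, 16]. They analyze particular selection schemes. They do not tell us how much the best weights can save on a given population of agents, or whether short reports suffice to find those weights.

We answer both questions.

1. We give an aggregator whose selection error is within a factor two of both the best deterministic cohort and the best unbiased sampling design. Both benchmarks may inspect all updates. Its convergence bound has no error floor (Theorem 2).
2. For every heterogeneity pattern, we bound the uploads of all weight sequences from below by the pattern's approximate Carathéodory number (Theorem 3). This gives the minimax cost under any bounded pointwise heterogeneity assumption (Corollary 1).
3. If the server stores one extra vector, the same aggregator improves the upload bound of SPIDER and PAGE (Theorem 4).

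**Table 1.** Order of the uploads needed for squared gradient norm $O(\epsilon)$, with exact gradients, $\beta=1$ and $\kappa>0$. Here $n_\epsilon=\min\{n,\lceil\kappa^2/\epsilon\rceil\}$. The Carathéodory number $s$ never exceeds $n_\epsilon$, and it can be 2 while $n_\epsilon=n$.

| Method | Server stores an extra vector | Uploads |
|---|---|---|
| FMRL-LA [24] | no | no guarantee for small $\epsilon$ |
| Sampled FedAvg [14] | no | $n_\epsilon L\Delta/\epsilon$ |
| Corollary 1 | no | $sL\Delta/\epsilon$, optimal for every pattern |
| SPIDER, PAGE [11, 16] | yes | $n_\epsilon+\sqrt{n_\epsilon}\,L\Delta/\epsilon$ |
| Theorem 4 | yes | $s+\sqrt{s}\,L\Delta/\epsilon$ |

## 2 Preliminary

**Federated MARL.** As in the analysis of [24], agent $i$ has an objective $F_i$ on $\mathbb R^d$, and $F=\frac1n\sum_iF_i$. In round $k$, each agent starts at $\theta_i^{k,0}=\bar\theta^k$ and takes a prescribed number $\tau_i^k\in\{1,\dots,\tau\}$ of local steps. The client and server rules are

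$$\theta_i^{k,j+1}=\theta_i^{k,j}-\eta g_i(\theta_i^{k,j}),\qquad \bar\theta^{k+1}=\bar\theta^k-\eta\sum_{i=1}^n w_i^k\sum_{j=0}^{\tau_i^k-1}g_i(\theta_i^{k,j}),\qquad w_i^k\ge0. \tag{1}$$

The server rule is Eq. (5) of [24]. The appendix of [24] caps each weight at 1. We do not, so the total weight acts as a server learning rate, as in [14]. An *upload* is a pair $(i,k)$ with $w_i^k>0$. The goal is

$$\mathcal G_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\bar\theta^k)\|^2\le\epsilon. \tag{2}$$

Following FedNova [22], let $X_i^k=\frac1{\tau_i^k}\sum_jg_i(\theta_i^{k,j})$. Let $X^k$ be the matrix with these columns and $\bar X^k$ their average. For a fixed $\gamma>0$, put $q_i^k=\eta\tau_i^kw_i^k/\gamma$. The server rule becomes $\bar\theta^{k+1}=\bar\theta^k-\gamma X^kq^k$.

**Heterogeneity Patterns.** A *pattern* is a tuple $u=(u_1,\dots,u_n)$ of vectors with sum zero. Patterns with the same Gram matrix are identified. The pattern of a problem at $\theta$ is $u(\theta)=(\nabla F_i(\theta)-\nabla F(\theta))_i$.

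Let $\mathcal Q_s$ be the set of probability vectors in $\mathbb R^n$ with at most $s$ nonzero entries. The *approximate Carathéodory number* at noise level $\nu$ is

$$\mathsf C(u,\nu,\epsilon)=\min\Big\{s:\ \Big\|\sum_iq_iu_i\Big\|^2+\nu\|q\|^2\le\epsilon\ \text{ for some }q\in\mathcal Q_s\Big\}, \tag{3}$$

with $\min\emptyset=\infty$. If $\frac1n\sum_i\|u_i\|^2\le\kappa^2$ with $\kappa>0$, then $\mathsf C(u,0,\epsilon)\le n_\epsilon$. This follows by averaging independent uniform samples, which is Maurey's argument [20].

**Selection Benchmarks.** For a matrix $X$ of updates, define

$$A_s(X)=\min_{q\in\mathcal Q_s}\|Xq-\bar X\|^2,\qquad V_s(X)=\inf\mathbb E\|Xq-\bar X\|^2.$$

The infimum is over random $q\ge0$ with at most $s$ nonzero entries and $\mathbb Eq=\mathbf 1/n$. It includes every uniform, importance, stratified or clustered design with at most $s$ uploads, even one tailored to $X$.

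## 3 Federated MARL with Sketched Aggregation

**Server Side.** Fix an upload budget $1\le s\le n$. In each round, a shared seed generates a fresh matrix $G\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries. The server receives $Y=GX$, with column average $\bar Y$, and forms two candidates.

- The *deterministic candidate* minimizes $\|Yq-\bar Y\|^2$ over $\mathcal Q_s$. Let $\hat A$ be the minimum.
- For the *random candidate*, write $\mathbf 1/n=\sum_{|S|=s}y_S$, with $y_S\ge0$ supported on $S$, so as to minimize $Z=\sum_S\|Yy_S\|$. Draw $S$ with probability $\|Yy_S\|/Z$ and set $q=Zy_S/\|Yy_S\|$. If $Z=0$, set $q=0$. Let $\hat V=Z^2-\|\bar Y\|^2$.

The server uses the deterministic candidate if $\hat A\le L\gamma\hat V$, and the random one otherwise. The random candidate extends norm-proportional sampling [7] from single agents to groups.

**Client Side.** Each agent runs its local steps and reports $GX_i$. It uploads $X_i$ only if $q_i>0$. It keeps no state between rounds.

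**Framework Design.** The two-stage protocol is that of [24], with sketches in place of rewards and hidden states. The first stage costs $nm$ numbers and the second at most $sd$. For our choice of $m$, the first stage is of lower order when $d\gg n\log n$. Pseudo code is in Appendix A.1.

## 4 Convergence Analysis

We use the following assumptions.

**Assumption 1** *(Smoothness). Each $\nabla F_i$ is $L$-Lipschitz, and $F(\bar\theta^0)-\inf F\le\Delta$.*

**Assumption 2** *(Local noise). The agents sample independently. Given the past, $\mathbb Eg_i(\theta)=\nabla F_i(\theta)$ and $\mathbb E\|g_i(\theta)-\nabla F_i(\theta)\|^2\le\mu\|\nabla F_i(\theta)\|^2+\sigma^2$.*

**Assumption 3** *(Dissimilarity). For all $\theta$, $\frac1n\sum_i\|\nabla F_i(\theta)\|^2\le\beta^2\|\nabla F(\theta)\|^2+\kappa^2$, where $\beta\ge1$.*

These are the non-*i.i.d.* assumptions of [24], except that dissimilarity is required only for uniform weights.

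Let $\tau_{\min}$ and $\tau_H$ be the minimum and the harmonic mean of all the $\tau_i^k$. Define

$$B=4L^2\eta^2(\tau-1)(\tau+\mu),\qquad R_K=\frac{4\Delta}{\gamma K}+\frac{18L\gamma}{n}\Big(\frac{\sigma^2}{\tau_H}+\frac{\mu\kappa^2}{\tau_{\min}}\Big)+12B\Big(\kappa^2+\frac{\sigma^2}\tau\Big).$$

The step-size conditions are

$$24B\beta^2\le1,\qquad L\gamma\le1,\qquad 36L\gamma\mu\beta^2\le n\tau_{\min}. \tag{4}$$

Write $\mathbb E_k$ for expectation given the history before round $k$. For a random vector $e$, let

$$\mathcal E_k(e)=(1-L\gamma)\|\mathbb E_ke\|^2+L\gamma\,\mathbb E_k\|e\|^2.$$

We begin with arbitrary weights. This first bound follows the usual analysis of biased SGD [1]. All proofs are in the Appendix.

**Theorem 1.** *Suppose Assumptions 1–3 and (4) hold. Let the weights depend arbitrarily on past and current samples and on independent randomness. Then*

$$\mathcal G_K\le R_K+\frac6K\sum_{k<K}\mathbb E\,\mathcal E_k(X^kq^k-\bar X^k).$$

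**Theorem 2.** *There is an absolute constant $C_0$ such that, under the same conditions, the aggregator of Section 3 with $m\ge C_0s\log(en/s)$ uses at most $s$ uploads per round and satisfies*

$$\mathcal G_K\le R_K+\frac{12}K\sum_{k<K}\mathbb E\min\{A_s(X^k),\ L\gamma V_s(X^k)\}. \tag{5}$$

The lower bound applies to each pattern separately.

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Fix any pattern $u$ with $\max_i\|u_i\|\le U$, and fix $L,\Delta,\epsilon>0$, $\sigma\ge0$ and $K$. Let $\tau_i^k\equiv\tau$ and $L\eta\tau\le1$. Put*

$$\Lambda=1+L\eta(\tau-1)\log\Big(2+\frac{U^2+\sigma^2}\epsilon\Big),\qquad Q=\frac{c_1L\Delta}{\Lambda\epsilon},$$

*and suppose $Q\ge1$. There is a problem with $u(\theta)\equiv u$ that satisfies Assumptions 1–3 with $\mu=0$, $\beta=1$ and $\kappa^2=\frac1n\sum_i\|u_i\|^2$, on which the following holds with probability at least $3/4$.*

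*Simultaneously for all nonnegative weight sequences, if $\|\nabla F(\bar\theta^k)\|^2\le\epsilon$ for some $k\le K$, then $K\ge c_1L\Delta/\epsilon$ and the number $N$ of uploads satisfies*

$$N\ \ge\ Q\cdot\mathsf C\Big(u,\ \frac{\sigma^2}{\tau}\cdot\frac QK,\ C_1\epsilon\Big). \tag{6}$$

*If the right side is infinite, no weight sequence succeeds.*

To combine the bounds, let $\mathcal U$ be any nonempty set of patterns with $\max_i\|u_i\|\le U$. Consider all problems, in any dimension, that satisfy Assumptions 1 and 2 with $\mu=0$ and have $u(\theta)\in\mathcal U$ for every $\theta$. Let $\tau_i^k\equiv\tau$ and

$$s_{\mathcal U}(\epsilon)=\max_{u\in\mathcal U}\mathsf C(u,\sigma^2/\tau,\epsilon).$$

**Corollary 1.** *There are absolute constants $c_2,C_2>0$ with the following property. Suppose $\epsilon\le c_2L\Delta$, and let $\eta$ satisfy $L\eta\tau\le1$ and $10^4nB(1+(U^2+\sigma^2)/\epsilon)\le1$. Let $N^*$ be the minimax expected number of uploads with which rule (1) attains (2) on this class, using a horizon $K\le\lceil100L\Delta/\epsilon\rceil$. Then*

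$$c_2\frac{L\Delta}\epsilon\,s_{\mathcal U}(C_2\epsilon)\ \le\ N^*\ \le\ 101\frac{L\Delta}\epsilon\,s_{\mathcal U}(\epsilon/100).$$

*Sketched aggregation attains the upper bound. If $\sigma^2/\tau\le\epsilon$, the lower bound holds for every horizon.*

**Discussion.** Dissimilarity, covariance, cluster and mixture assumptions are all choices of $\mathcal U$, and so is a single pattern. One aggregator is optimal for all of them, given only the budget and the step sizes. Theorem 3 holds for all weight sequences at once, so no critic architecture or training procedure can avoid it. Increasing the local learning rate, up to $L\eta\tau=1$, affects the lower bound only through the logarithmic factor $\Lambda$.

The report length is also optimal for the one-round selection task. By Lemma 3 and Markov's inequality, our deterministic candidate meets the hypothesis of the next statement, which adapts sparse-recovery lower bounds [21, 17].

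**Proposition 1.** *Let $n\ge100s$ and let $d$ be sufficiently large. Let $G\in\mathbb R^{m\times d}$, $m\ge1$, have any distribution not depending on $X$. Suppose that, for every $X$, a decoder given $(G,GX)$ returns $q\in\mathcal Q_s$ with $\|Xq-\bar X\|^2\le4A_s(X)$ with probability at least $1/2$. Then $m\ge\frac1{30}s\log(n/s)$.*

**Special Cases.** For $s=n$, the last term of (5) vanishes. For any $s$, uniform sampling gives $V_s(X^k)\le\frac1{sn}\sum_i\|X_i^k-\nabla F(\bar\theta^k)\|^2$. By Lemma 1, its conditional mean is $O(1+\|\nabla F(\bar\theta^k)\|^2)$. Taking $\gamma$ and $\eta$ proportional to $K^{-1/2}$ therefore gives $\mathcal G_K=O(K^{-1/2})$ for every budget, under Assumptions 1–3 alone.

For $\mu=0$, $\beta=1$, equal local steps and small $\eta$, tuning $\gamma$ in the same estimate recovers the sampled FedAvg rate [14],

$$O\Big(\frac{L\Delta}K+\sqrt{\frac{L\Delta(\kappa^2+\sigma^2/\tau)}{sK}}\Big).$$

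**Discussion with Variance Reduction.** Recursive gradient estimators fall outside rule (1), but sketched aggregation also improves their upload bound.

**Theorem 4.** *Suppose Assumption 1 holds, gradients are exact, and $\mathsf C(u(\theta),0,\epsilon)\le s\le n$ for all $\theta$. Run SPIDER [11] with batch size and epoch length $\lceil\sqrt s\rceil$ and step size $1/(2L)$. Start each epoch with the deterministic candidate, taking $m$ as in Theorem 2. Then $\mathcal G_K\le4L\Delta/K+2\epsilon$, and at most $s+3K\sqrt s$ vectors are uploaded.*

This is consistent with the $\Omega(n+\sqrt nL\Delta/\epsilon)$ lower bound of [19], which counts gradient evaluations on worst-case finite sums.

## 5 Examples

We report no experiments. The following noiseless examples illustrate the bounds.

**Scenario Mixtures.** Suppose each $F_i$ averages $b$ out of $p$ scenario objectives, and all scenarios are used equally often. If the scenario sets of some $p/b$ agents form a partition, then $\mathsf C(u(\theta),0,0)\le p/b$ everywhere. The cost is $O((p/b)L\Delta/\epsilon)$ for any $n$ and $\kappa$, and the server need not know the sets. If all sets of size $p/2$ occur, two uploads per round suffice, although the gradient covariance can have $p-1$ equal nonzero eigenvalues.

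**Equal Covariance, Different Cost.** Let $v_1,\dots,v_p$ be the vertices of a centered regular simplex, each of norm $\kappa$. Then

$$\Big\|\sum_iq_iv_i\Big\|^2=\frac{\kappa^2}{p-1}\Big(p\|q\|^2-\Big(\sum_iq_i\Big)^2\Big). \tag{7}$$

With $n=2p$, the patterns $(v,v)$ and $(v,-v)$ have the same norms and the same covariance matrix. The second has $\mathsf C\le2$. By (7), the first has $\mathsf C=\lceil p\kappa^2/(\kappa^2+(p-1)\epsilon)\rceil=\Theta(n_\epsilon)$. For small $\epsilon$, their optimal costs differ by a factor $\Theta(n)$. On the first pattern, no learned weights improve on the order of uniform sampling, apart from the factor $\Lambda$.

**The Gain from Bias.** Take a simplex on $n-2$ agents and add one opposite pair in an orthogonal direction. For these vectors, $A_2=0$. By (7) and Jensen's inequality, $V_s\ge\kappa^2(\frac1s-\frac1{n-2})(1-\frac2n)^2$ for $s\le n-2$. Thus the selection error in (5) can vanish while every unbiased design has variance of order $\kappa^2/s$.

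## 6 Related Work

**Client Selection.** Chen et al. [7] use reported norms for importance sampling, and Fraboni et al. [12] sample from clusters. Wang et al. [23] analyze uniform sampling under weaker noise and heterogeneity assumptions. Pasechnyuk-Vilensky and Takáč [18] optimize weights after local training on convex problems.

Approximating a full gradient by a weighted subset is an established idea. It appears in DivFL [3], GRAD-MATCH [15] and Carathéodory sampling [8], which are the closest precedents for our deterministic candidate. Low-rank thinning [6] gives spectral guarantees for related subset problems. To our knowledge, these works contain no optimization lower bound against all weight sequences for each pattern.

**Sketching and Lower Bounds.** Lemma 2 uses the standard embedding of a union of subspaces [4], and Mai et al. [17] study such sketches for sparse regression. Our hard function builds on the zero-chains of Carmon et al. [5] and the smooth progress indicators of Arjevani et al. [2]. Drori and Shamir [10] use orthogonal noise directions in lower bounds for SGD. Our addition is a gate that stops the chain unless the uploaded deviations nearly cancel.

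## 7 Conclusion

The approximate Carathéodory number determines the upload cost of learnable aggregation, up to absolute constants in the count and the accuracy, and short sketches attain this cost. Several limitations remain. All agents compute in every round, as in [24]. The server examines $\binom ns$ subsets, so we claim no computational efficiency for large $s$. When $\sigma^2/\tau\gg\epsilon$ and $K\gg L\Delta/\epsilon$, both bounds hold but need not match. We do not claim that Theorem 4 is optimal.

## A Appendix

### A.1 Pseudo Code

```
Algorithm 1  Sketched aggregation
Input: budget s, sketch length m, step sizes η and γ, smoothness L
for k = 0, ..., K-1 do
    Server:  broadcast the model and a fresh seed for G
    Clients: run the local steps, form X_i, report G X_i
    Server:  compute the two candidates of Section 3 and choose q
    Clients with q_i > 0: upload X_i
    Server:  apply (1) with w_i = γ q_i / (η τ_i^k)
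```

### A.2 Proof Preliminaries

Fix a round and drop its index. Write $X_i=\nabla F_i(\bar\theta)+\delta_i+\xi_i$, where

$$\delta_i=\frac1{\tau_i}\sum_j\big(\nabla F_i(\theta_i^j)-\nabla F_i(\bar\theta)\big),\qquad \xi_i=\frac1{\tau_i}\sum_j\big(g_i(\theta_i^j)-\nabla F_i(\theta_i^j)\big).$$

Under $\mathbb E_k$, the $\xi_i$ have mean zero and are uncorrelated. Put $a_i=\|\nabla F_i(\bar\theta)\|^2$.

**Lemma 1.** *Under Assumptions 1 and 2, if $B\le1/24$, then*

$$\mathbb E_k\|\delta_i\|^2\le2B(a_i+\sigma^2/\tau),\qquad \mathbb E_k\|\xi_i\|^2\le3(\mu a_i+\sigma^2)/\tau_i.$$

*Proof.* Let $D=L^2\max_{j<\tau_i}\mathbb E_k\|\theta_i^j-\bar\theta\|^2$. Then $\mathbb E_k\|\nabla F_i(\theta_i^j)\|^2\le2(a_i+D)$. Separating the gradients from the martingale noise gives

$$\mathbb E_k\|\theta_i^j-\bar\theta\|^2\le2\eta^2j\big(2(j+\mu)(a_i+D)+\sigma^2\big).$$

Hence $D\le B(a_i+D)+\frac{B\sigma^2}{2(\tau+\mu)}$, and so $D\le B(2a_i+\frac{\sigma^2}{\tau+\mu})$. The first claim follows from $\mathbb E_k\|\delta_i\|^2\le D$. Each noise term has second moment at most $2\mu(a_i+D)+\sigma^2\le3(\mu a_i+\sigma^2)$, which gives the second. ∎

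For fixed $X$ and $|S|=s$, let $E_S=\mathrm{span}(\bar X,X_i:i\in S)$. Let $\rho$ be the least nonnegative number such that $\|x\|^2\le\rho\|Gx\|^2$ on every $E_S$.

**Lemma 2.** *If $m\ge C_0s\log(en/s)$, then $\rho$ is almost surely finite, and $\mathbb E[\rho\|Gx\|^2]\le2\|x\|^2$ for each fixed $x$.*

*Proof.* Let $\varsigma$ be the least singular value of an $m\times r$ matrix with independent $N(0,1/m)$ entries, where $r\ge2$ and $m-r\ge4$. We use [9, Theorem II.13] and [13, Proposition 10.4]:

$$\Pr\big(\varsigma\le1-\sqrt{r/m}-t\big)\le e^{-mt^2/2}\quad(t>0),$$

$$\Pr\Big(\frac1\varsigma\ge\frac{emt}{m-r+1}\Big)\le t^{-(m-r+1)}\quad(t\ge1).$$

Take $r=s+1$ and $m\ge100r$. The first bound gives $\Pr(\varsigma<4/5)\le e^{-m/200}$. The second bounds $\mathbb E\varsigma^{-8}$ by an absolute constant $C$.

Since $\dim E_S\le r$, the least singular value of $G$ on $E_S$ stochastically dominates $\varsigma$. By Cauchy–Schwarz, for large $C_0$,

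$$\mathbb E\rho^2\le(5/4)^4+\binom ns\sqrt C\,e^{-m/400}\le3.$$

Also $\mathbb E\|Gx\|^4=(1+2/m)\|x\|^4$. A second use of Cauchy–Schwarz proves the claim. ∎

**Lemma 3.** *Fix $X$, let $L\gamma\le1$, and take $m$ as in Lemma 2. The deterministic candidate satisfies $\mathbb E\|Xq-\bar X\|^2\le2A_s(X)$. For the candidate the server chooses, put $e=Xq-\bar X$ and*

$$J=(1-L\gamma)\|\mathbb E[e\mid G]\|^2+L\gamma\,\mathbb E[\|e\|^2\mid G].$$

*Then $\mathbb EJ\le2\min\{A_s(X),L\gamma V_s(X)\}$.*

*Proof.* The error of either candidate lies in some $E_S$. For the deterministic candidate, its squared norm is therefore at most $\rho\hat A$. If $q^*$ attains $A_s(X)$, then $\hat A\le\|G(Xq^*-\bar X)\|^2$. Lemma 2 gives $\mathbb E[\rho\hat A]\le2A_s(X)$.

Now consider the random candidate. Since $\rho<\infty$, $Yy_S=0$ implies $Xy_S=0$. Thus $\mathbb E[Xq\mid G]=\sum_SXy_S=\bar X$. Also $\|Yq\|=Z$, so $\mathbb E[\|Yq-\bar Y\|^2\mid G]=\hat V$. The error has conditional mean zero and conditional second moment at most $\rho\hat V$.

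Let $q'$ be any design allowed in $V_s(X)$, drawn independently of $G$. Assign to each outcome an $s$-set $S(q')$ containing its support. The vectors $y'_S=\mathbb E[q'\mathbf 1\{S(q')=S\}]$ are feasible for the server's problem, so

$$Z\le\sum_S\|Yy_S'\|\le\mathbb E_{q'}\|Yq'\|.$$

Therefore $\hat V\le\mathbb E_{q'}\|G(Xq'-\bar X)\|^2$. Applying Lemma 2 and taking the infimum over designs gives $\mathbb E[\rho\hat V]\le2V_s(X)$.

The server's choice ensures $J\le\rho\min\{\hat A,L\gamma\hat V\}$. Taking expectations finishes the proof. ∎

The next lemma constructs the gated chain.

**Lemma 4.** *There is an absolute constant $c\ge1$ such that, for all $T,p\ge1$, some smooth function $\Phi(x,z)$ on $\mathbb R^T\times\mathbb R^p$ has the following properties.*

*(a) $\nabla\Phi$ is $c$-Lipschitz, $\Phi(0)-\inf\Phi\le cT$, $\|\nabla_x\Phi\|_\infty\le c$ and $\|\nabla_z\Phi\|\le c$.*

*(b) If $|x_t|\le2$, then $-1\le\partial_{x_t}\Phi\le0$. This derivative is zero if, in addition, $\|z\|\ge2$ or $x_l\le5$ for some $l<t$.*

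*(c) If $|x_T|\le1$, then $\|\nabla\Phi\|\ge1$.*

*Proof.* Fix three smooth functions on $\mathbb R$:

- $\Gamma$ takes values in $[0,1]$, equals 1 on $(-\infty,0]$, and equals 0 on $[1,\infty)$.
- $\psi$ is supported in $[-4,4]$, and $\psi(y)=y$ on $[-3,3]$.
- $\phi(0)=0$ and $0\le\phi'\le1$. Moreover, $\phi'=0$ on $[-2,2]\cup[7,\infty)$ and $\phi'=1$ on $(-\infty,-3]\cup[3,6]$.

Define

$$h(y)=\Gamma(y-5),\quad \Theta_t(x)=\Gamma\Big(\sum_{l<t}h(x_l)\Big),\quad b(x)=\sum_t\Theta_t(x)\psi(x_t),\quad \omega(z)=\Gamma(\|z\|-1).$$

We first bound $\omega b$. Given $x$, let $t$ be the first index with $x_t<4.5$. Near $x$, all earlier $\psi(x_l)$ and all later $\Theta_l$ vanish, so $b=\Theta_t\psi(x_t)$. If there is no such index, then $b=0$ near $x$.

Since $h\ge0$, we have $h'^2\le2\|h''\|_\infty h$. The gradient of $\sum_{l<t}h(x_l)$ is therefore bounded wherever this sum is at most 1. Elsewhere the derivatives of $\Gamma$ vanish. The Hessian of the sum is diagonal and bounded. Hence the absolute value, gradient norm and Hessian norm of $\omega b$ are at most an absolute constant $c_0$.

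Set

$$\Phi(x,z)=(c_0+1)\Big(2\sqrt{1+\|z\|^2}-\sum_t\phi(x_t)\Big)-\omega(z)b(x).$$

Property (a) follows from these bounds and $\phi\le5$. For $|x_t|\le3$ we have $h'(x_t)=0$, so

$$\partial_{x_t}\Phi=-(c_0+1)\phi'(x_t)-\omega(z)\Theta_t(x). \tag{8}$$

This gives (b). For (c), there are three cases.

- If $\|z\|\ge1$, then $\|\nabla_z\Phi\|\ge\sqrt2(c_0+1)-c_0\ge1$.
- If some $x_l\in(-\infty,-3]\cup[3,6]$, then $|\partial_{x_l}\Phi|\ge(c_0+1)-c_0=1$.
- Otherwise, let $t$ be the first index with $|x_t|<3$. All earlier coordinates exceed 6, so $\omega=\Theta_t=1$. Then (8) gives $\partial_{x_t}\Phi\le-1$. ∎

### A.3 Proof of Theorems

**Theorem 1.** We may assume that the right side is finite. Let $e=Xq-\bar X$ and $\mathsf g=\|\nabla F(\bar\theta^k)\|^2$, so that $Xq-\nabla F(\bar\theta^k)=\bar\delta+\bar\xi+e$. Use smoothness, split $\mathbb E_k\|Xq\|^2$ into squared mean and variance, and apply $L\gamma\le1$. This gives

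$$\mathbb E_kF(\bar\theta^{k+1})\le F(\bar\theta^k)-\frac\gamma2\mathsf g+\frac\gamma2\mathcal E_k(\bar\delta+\bar\xi+e).$$

Since $\mathcal E_k$ is a nonnegative quadratic form, its value on this sum is at most $3(\mathcal E_k(\bar\delta)+\mathcal E_k(\bar\xi)+\mathcal E_k(e))$. Lemma 1 and Assumption 3 give

$$\mathcal E_k(\bar\delta)\le2B\Big(\beta^2\mathsf g+\kappa^2+\frac{\sigma^2}\tau\Big),\qquad \mathcal E_k(\bar\xi)\le3L\gamma\Big(\frac{\mu(\beta^2\mathsf g+\kappa^2)}{n\tau_{\min}}+\frac{\sigma^2}{n^2}\sum_i\frac1{\tau_i^k}\Big).$$

By (4), the coefficient of $\mathsf g$ in three times the sum of these bounds is at most $1/2$. Absorb this term, take expectations, and sum over $k$. ∎

**Theorem 2.** The sketch is independent of $X^k$. Jensen's inequality and Lemma 3 give

$$\mathcal E_k(e)\le\mathbb E_kJ\le2\,\mathbb E_k\min\{A_s(X^k),L\gamma V_s(X^k)\}.$$

By induction and Lemma 1, all second moments are finite. Now apply Theorem 1. ∎

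**Theorem 3.**

*Step 1: the problem.* Put $\lambda=2\sqrt\epsilon$, $a=c\lambda/L$ and $T=\lfloor L\Delta/(4c^2\epsilon)\rfloor$. Split the $z$-space into two orthogonal blocks. The first contains the $u_i$. The second has dimension $2(n\tau K)^2$ and orthonormal basis $(e_l)$. Start at $\bar\theta^0=0$, and set

$$F(\theta)=\lambda a\,\Phi(\theta/a),\qquad F_i(\theta)=F(\theta)+\langle u_i,\theta\rangle,\qquad g_i(\theta)=\nabla F_i(\theta)+\chi,$$

where $\chi$ is uniform on the vectors $\pm\sigma e_l$. Lemma 4(a) verifies Assumption 1, and Assumptions 2 and 3 are immediate.

With probability at least $3/4$, the $n\tau K$ noise draws use distinct indices $l$. Fix such draws and any nonnegative weight sequence. The rest of the proof is deterministic.

In the coordinates $(x,z)=\theta/a$, a local step is $-\hat\eta(\nabla\Phi+\zeta)$, where $\hat\eta=L\eta/c$ and $\zeta=(u_i+\chi)/\lambda$. Each $\zeta$ lies in the $z$-space and has norm at most $W=\sqrt{U^2+\sigma^2}/\lambda$.

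*Step 2: progress needs an open gate.* Let $P_k$ be the largest $t$ such that $|x_t^l|>1$ at some server iterate $l\le k$, or 0 if there is none. By Lemma 4(c), success requires $P_K=T$. Define

$$o_k=\hat\eta\sum_iw_i^k\,\#\{0\le j<\tau:\ \|z_i^{k,j}\|<2\}.$$

We show by induction that $x_l^k=0$ for $l\ge P_k+2$. Suppose $t=P_k+1\le T$, so $|x_t^k|\le1$. A local trajectory changes $x_t$ by at most $c\hat\eta\tau\le1$, so $|x_t|\le2$ throughout. By Lemma 4(b), all later coordinates stay at zero, and

$$0\le x_t^{k+1}-x_t^k\le o_k.$$

This proves the induction step and shows $P_{k+1}\le P_k+1$. Success therefore requires $K\ge T$.

After each increase of $P$, the next coordinate starts at zero. Hence the sum of $o_k$ over the following rounds, up to and including the next increase, exceeds 1.

*Step 3: a separated window makes little progress.* Call an interval of rounds *separated* if some unit vector $v$ has $\langle v,\zeta\rangle\ge2c$ for every $\zeta$ that enters an upload in that interval.

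On such an interval, put $y=-\langle v,z\rangle$ and $H=\hat\eta\tau\le1$. Each local step of an uploading agent raises $y$ by an amount in $[\hat\eta,\hat\eta(W+c)]$. Its total rise $r_i$ thus lies in $[H,H(W+c)]$, and

$$y^{k+1}-y^k=\sum_iw_i^kr_i\ge0.$$

If the agent evaluates a gradient at a point with $\|z\|<2$, then $-2-r_i\le y^k<2$. Define

$$f(y)=\min\Big\{1,\frac H{(-y-2)_+}\Big\}\quad\text{on }[-2-H(W+c),\,2],$$

with $H/0=\infty$, and let $f=0$ elsewhere. The agent contributes at most $w_i^kH\le w_i^kr_if(y^k)$ to $o_k$. Summing over agents gives

$$o_k\le(y^{k+1}-y^k)f(y^k).$$

The function $f$ is nondecreasing on $(-\infty,2]$. So the rounds with $y^{k+1}\le2$ have total $o_k$ at most

$$\int f=4+H+H\log(W+c).$$

At most one round has $y^k<2<y^{k+1}$, and rounds with $y^k\ge2$ have $o_k=0$. Discard the first increase of $P$ in the interval and the one that uses the exceptional round. Step 2 then bounds the total number of increases by $2+\int f$.

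If $\tau=1$, gradients are evaluated only at server iterates, and the same argument works with $f=\mathbf 1_{[-2,2]}$. If $\tau\ge2$, then $H\le2L\eta(\tau-1)$. In both cases, a separated interval followed by one more round contains at most $c'\Lambda$ increases, for an absolute constant $c'\ge1$.

*Step 4: few uploads imply separation.* Take $C_1=32c^2$ and $c_1=1/(24c^2c')$. Since $Q\ge1$,

$$T\ge\frac{L\Delta}{8c^2\epsilon}=3c'\Lambda Q.$$

Assume success. Then $K\ge T\ge c_1L\Delta/\epsilon\ge Q$. Let $M=\lceil K/Q\rceil\le2K/Q$, and let $s^*$ be the Carathéodory number in (6).

Consider an interval with at most $M$ rounds and fewer than $s^*$ uploads. Take any convex combination of the vectors $\lambda\zeta$ entering its uploads, and let $q_i$ be the total coefficient of agent $i$. Each agent supplies at most $M\tau$ vectors, and their noise parts are orthogonal. The combination thus has squared norm at least

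$$\Big\|\sum_iq_iu_i\Big\|^2+\frac{\sigma^2}{M\tau}\|q\|^2\ \ge\ \frac12\Big(\Big\|\sum_iq_iu_i\Big\|^2+\frac{\sigma^2Q}{\tau K}\|q\|^2\Big)\ >\ \frac{C_1\epsilon}2=(2c\lambda)^2.$$

The strict inequality holds because $q$ has fewer than $s^*$ nonzero entries. Taking $v$ along the minimum-norm point of the convex hull shows that the interval is separated. An interval without uploads is trivially separated.

*Step 5: counting.* Divide the $K$ rounds into at most $2Q$ segments of length at most $M$. Scan each segment, closing a block when its upload count reaches $s^*$ or the segment ends. There are at most $N/s^*+2Q$ blocks. By Step 4, each block is separated once its last round is removed. Therefore

$$3c'\Lambda Q\le T\le c'\Lambda\,(N/s^*+2Q).$$

This gives $N\ge Qs^*$. If $s^*=\infty$, it gives a contradiction. ∎

**Corollary 1.** Write $\nu=\sigma^2/\tau$. For the upper bound, let $\epsilon'=\epsilon/100$ and suppose $s=s_{\mathcal U}(\epsilon')$ is finite. Take $\gamma=1/L$ and $K=\lceil L\Delta/\epsilon'\rceil$. Assumption 3 holds with $\beta=1$ and $\kappa=U$, and (4) holds.

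Let $q\in\mathcal Q_s$ satisfy the inequality in (3) for $u(\bar\theta^k)$ at accuracy $\epsilon'$. This vector is fixed before the round's samples are drawn. We have $\nu/n\le\nu\|q\|^2\le\epsilon'$ and

$$Xq-\bar X=\sum_iq_iu_i(\bar\theta^k)+\sum_i\Big(q_i-\frac1n\Big)(\xi_i+\delta_i).$$

Here $\mathbb E_k\|\xi_i\|^2\le\nu$ and $\|q-\mathbf 1/n\|\le\|q\|\le1$. By Cauchy–Schwarz and Lemma 1,

$$\mathbb E_kA_s(X^k)\le2\epsilon'+4nB\big(\|\nabla F(\bar\theta^k)\|^2+U^2+\nu\big).$$

Theorem 2 now gives

$$\mathcal G_K\le46\epsilon'+60nB(U^2+\nu)+48nB\,\mathcal G_K\le47\epsilon'+\mathcal G_K/2.$$

So $\mathcal G_K\le\epsilon$, using at most $sK\le101sL\Delta/\epsilon$ uploads.

For the lower bound, apply Theorem 3 to any $u\in\mathcal U$ at accuracy $4\epsilon$. Since $L\eta(\tau-1)\le\sqrt B/2$, the condition on $\eta$ gives $\Lambda\le2$. Also $Q\ge1$ if $c_2$ is small. If (2) holds, Markov's inequality shows that some iterate has squared gradient norm at most $4\epsilon$ with probability at least $3/4$. Hence

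$$\mathbb EN\ge\tfrac12Q\,\mathsf C(u,\nu Q/K,4C_1\epsilon).$$

The horizon restriction gives $K/Q\le R$ for an absolute constant $R\ge1$. By (3), the last Carathéodory number is then at least $\mathsf C(u,\nu,4RC_1\epsilon)$. If instead $\nu\le\epsilon$, then for every $K$ it is at least $\mathsf C(u,0,4C_1\epsilon)\ge\mathsf C(u,\nu,(4C_1+1)\epsilon)$. Maximize over $u$. ∎

**Proposition 1.** Choose a uniformly random $s$-set $S$. Put

$$a=\frac1s-\frac1n,\qquad v_S=\frac{\mathbf 1_S/s-\mathbf 1/n}{\sqrt a},\qquad \Sigma_S=I-0.95\,v_Sv_S^\top.$$

Draw the rows of $X$ independently from $N(0,\Sigma_S)$. For large $d$, we have $0.9\Sigma_S\preceq X^\top X/d\preceq1.1\Sigma_S$ with probability at least $3/4$. On this event, the choice $\mathbf 1_S/s$ shows $4A_s(X)\le0.22\,da$.

Suppose the support of $q\in\mathcal Q_s$ meets $S$ in fewer than $s/2$ points, and let $r=q-\mathbf 1/n$. Both $\frac1s\sum_{i\in S}q_i$ and $1/n$ lie in $[0,\|q\|/\sqrt{2s}]$. Also $sa\ge0.99$ and $\|r\|^2\ge\max\{a,0.99\|q\|^2\}$. Hence

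$$\langle r,v_S\rangle^2\le\frac{\|q\|^2}{2sa}\le0.52\|r\|^2.$$

On the same event, $\|Xr\|^2\ge0.43\,da>4A_s(X)$. The decoder's support must therefore contain at least half of $S$ with probability at least $1/4$. A fixed support does so with probability at most $2^s(s/n)^{s/2}$.

Given $G$, the observation is equivalent to at most $m$ independent $N(0,\Sigma_S)$ vectors. Its mutual information with $S$ is at most $m\,\mathrm{KL}(N(0,\Sigma_S)\,\|\,N(0,I))\le1.1m$. Fano's inequality gives

$$\frac s8\log\frac n{4s}\le1.1m+\log2.$$

Since $n/s\ge100$ and $m\ge1$, the claim follows. ∎

**Theorem 4.** Let $b=\lceil\sqrt s\rceil$ and $\gamma=1/(2L)$. The method sets $\bar\theta^{k+1}=\bar\theta^k-\gamma p^k$. When $b$ divides $k$, it takes $p^k=Xq$, where $X_i=\nabla F_i(\bar\theta^k)$ and $q$ is the deterministic candidate. Otherwise it draws $b$ independent uniform agents $i_1,\dots,i_b$ and sets

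$$p^k=p^{k-1}+\frac1b\sum_{l=1}^b\big(\nabla F_{i_l}(\bar\theta^k)-\nabla F_{i_l}(\bar\theta^{k-1})\big).$$

Let $e^k=p^k-\nabla F(\bar\theta^k)$. At the start of an epoch, Lemma 3 gives $\mathbb E\|e^k\|^2\le2\epsilon$. Each later increment of $e^k$ has conditional mean zero and conditional second moment at most $L^2\gamma^2\|p^{k-1}\|^2/b$. Therefore

$$\sum_{k<K}\mathbb E\|e^k\|^2\le2K\epsilon+\frac14\sum_{k<K}\mathbb E\|p^k\|^2.$$

Smoothness gives

$$F(\bar\theta^{k+1})\le F(\bar\theta^k)-\frac\gamma2\|\nabla F(\bar\theta^k)\|^2-\frac\gamma4\|p^k\|^2+\frac\gamma2\|e^k\|^2.$$

Summing yields $\mathcal G_K\le4L\Delta/K+2\epsilon$. The number of uploaded vectors is at most $s\lceil K/b\rceil+bK\le s+3K\sqrt s$. ∎
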